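\documentclass[11pt,reqno,oneside]{amsart}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[a4paper, total={6in, 9.1in}]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{condition}[theorem]{Condition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}

\title{Sharp Variance Conditions for Moving Anchor Extragradient and Popov's Schemes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Anchoring gives extragradient-type methods the optimal $O(1/k^2)$ rate on the squared gradient norm, but it is commonly thought to accumulate stochastic errors. Existing analyses turn a constant variance $\sigma^2$ into an error of order $\sigma^2k$, and the stochastic theory of the moving anchor assumes variances of order $1/k^4$. We ask how much noise these algorithms actually tolerate. For the anchored extragradient and Popov's schemes on monotone Lipschitz problems, we show that a constant variance costs $\Theta(\sigma^2\log k)$ in the worst case, and that nonincreasing variances preserve the accelerated rate if and only if they are $O(1/(k^2\log k))$. A small relative variance $\tau^2$ changes the rate to $k^{-2+\Theta(\tau^2)}$. Our upper bound allows the anchor to follow any path and charges only its length. In particular, it proves the accelerated rate for both versions of the moving anchor Popov's scheme, which Alcala, Chow and Sunkula left open even without noise.
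\end{abstract}

\maketitle

\section{Introduction}

Convex-concave saddle point problems
\begin{equation}\label{problem}
\min_{x\in\mathbb{R}^n}\max_{y\in\mathbb{R}^m} f(x,y)
\end{equation}
arise in game theory and machine learning, where the operator $G=(\nabla_xf,-\nabla_yf)$ is often available only through samples. With exact evaluations, the extra anchored gradient method (EAG) of Yoon and Ryu \cite{YR21} combines the extragradient step \cite{Kor76} with Halpern's iteration \cite{Hal67} and reaches the optimal rate $\|G(z^K)\|^2=O(1/K^2)$. Tran-Dinh and Luo \cite{TL21} obtained this rate for an anchored form of Popov's scheme \cite{Pop80}.

Alcala, Chow and Sunkula let the anchor move along $\pm G$ \cite{ACS23} and then studied a stochastic version \cite{ACS25}. Write $\sigma_k^2$ for the variance at step $k$. Their analysis, like that of Lee and Kim \cite{LK21} for a fixed anchor, bounds $K^2\E\|G(z^K)\|^2$ by a constant plus a multiple of
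\begin{equation}\label{oldsum}
\sum_{k<K}(k+1)^2\sigma_k^2 .
\end{equation}
To keep this sum bounded they assume $\sigma_k^2=O(1/k^4)$, in addition to a bound on the condition number $C_G=\E\|G_i\|^2/\|G\|^2$ of the sampled operator $G_i$. They also propose two Popov's schemes with a moving anchor and leave their convergence open.

We ask which variance condition is \emph{necessary and sufficient} for these algorithms to keep their rate. The answer is governed by the much smaller sum
\begin{equation}\label{newsum}
S_K:=\sum_{k<K}\frac{(k+1)^2\sigma_k^2}{K-k}.
\end{equation}
Let $G$ be monotone and $R$-Lipschitz, with a zero within distance $D$ of the initial point. We allow step sizes below $1/R$ for EAG and below $1/(2R)$ for Popov's scheme, and variances $\sigma_k^2+\tau_k^2\|G\|^2$ with $\tau_k$ small and nonincreasing. Our contributions are the following.
\begin{enumerate}
\item We bound the last iterate of both schemes in terms of $S_K$ and the length of the anchor's path, whatever rule moves the anchor (Theorem \ref{thm:upper}).
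\item We deduce the $O(1/K^2)$ rate for both moving anchor Popov's schemes of \cite{ACS25}, for their convex combinations, and for either sign of the anchor step (Corollary \ref{cor:popov}).
\item We prove lower bounds on bilinear games. They show that the worst-case rate is $O(1/K^2)$ exactly when
\[
\sup_K S_K<\infty\qquad\text{and}\qquad \tau_k^2=O(1/\log k)
\]
(Theorem \ref{thm:iff}). For constant noise levels, the worst case of $\E\|G(z^K)\|^2$ is, up to constant factors,
\[
K^{\Theta(\tau^2)}\Big(\frac{R^2D^2}{K^2}+\sigma^2\log K\Big)
\]
(Corollary \ref{cor:const}). Thus a bounded condition number alone does not give the accelerated rate, however close it is to $1$.
\end{enumerate}
To our knowledge, the stochastic results are new for a fixed anchor as well.

\section{Literature Review}

\subsection{Anchoring with Stochastic Oracles}

Recent work describes error accumulation as a basic obstacle for accelerated anchoring \cite{SYL26,YL26a,LK26}, and avoids it by changing the algorithm. The remedies include variance reduction \cite{CSGD22,LK26}, recursive regularization \cite{CL24,LK26}, slower anchored schemes \cite{SYL26,KA26}, and dual anchoring \cite{YL26a,YL26b}. The guarantee nearest to ours is that of Yoon and Loizou \cite{YL26a}, who obtain $O(D^2/K^2+\sigma^2)$ for the dual Halpern method. That result needs a prescribed horizon and cocoercivity in expectation, which excludes bilinear games.

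We keep the original algorithms. With minibatches, their existing analyses reach $\E\|G\|^2\le\epsilon^2$ after $O(\epsilon^{-5})$ samples for the moving anchor and $O(\epsilon^{-4})$ samples for the method of \cite{LK21}; see \cite[Table 1]{LK26}. Our bound gives $O(\epsilon^{-3}\log(1/\epsilon))$. This does not match the $\widetilde O(\epsilon^{-2})$ samples of recursive regularization. Our subject is the exact noise tolerance of anchor acceleration itself.

\subsection{Last Iterates and Moving Anchors}

The closest work in technique is that of Tamizholi, Chandak and Singh \cite{TCS26} on the unanchored stochastic Krasnoselskii--Mann iteration. They combine suffix averages, in the manner of Shamir and Zhang \cite{SZ13}, with a noiseless trajectory restarted from each iterate. Their lower bound injects each error into its own rotation, tuned to the remaining time. We use both ideas. For bounded noise, their upper bound has a factor $\log^2K$ and their lower bound has $\log K$. A necessary and sufficient condition leaves no room for such a gap, and we avoid it by a weighted summation by parts (Lemma \ref{lem:restart}). For stochastic gradient descent, a necessary logarithm appears in \cite{CR26}, and an upper bound with a parameter-dependent exponent in \cite{ASSK25}.

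Comparing an anchored method with its implicit counterpart is the merging path idea of Yoon and Ryu \cite{YR25}. For moving anchor EAG, \cite{ACS23} treats the negative sign by capping the anchor step according to the current gradient. Other deterministic moving anchor and anchored Popov methods are studied in \cite{SZZ26} and \cite{Chen26}. The latter describes the Popov theory of \cite{ACS25} as still unsettled.

\section{Preliminaries}

\subsection{Notation}

The operator $G$ on $\mathbb{R}^n\times\mathbb{R}^m$ is monotone and $R$-Lipschitz, as it is for a smooth convex-concave problem \eqref{problem}. It has a zero $z^*$ with $\|z^0-z^*\|\le D$, where $D>0$ and $z^0$ is deterministic. For random vectors we write
\[
(X,Y):=\E\langle X,Y\rangle,\qquad |X|:=(X,X)^{1/2}.
\]
Monotonicity and the Lipschitz bound also hold in this inner product. By Minty's theorem, for $\alpha>0$ the equation $y=x-\alpha G(y)$ has a unique solution $y$, and $x\mapsto y$ is nonexpansive.

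The letters $c,C$ denote positive constants that may change from line to line. Through Section \ref{sec:upper} they depend only on $\alpha_0R$ and $\alpha_\infty R$, defined below. Afterwards they may depend on the sequences $(\alpha_kR)$ and $(\gamma_kR)$. They never depend on $K$, the dimension, $G$, $D$ or the noise levels. In all proofs and lemmas we rescale so that $R=1$.

\subsection{The Moving Anchor Schemes}

Starting from $\bar z^0=z^0$, both schemes have the form
\begin{align}
z^{k+1/2}&=z^k+\tfrac1{k+2}(\bar z^k-z^k)-\alpha_kp^k,\label{half}\\
z^{k+1}&=z^k+\tfrac1{k+2}(\bar z^k-z^k)-\alpha_k\big(G(z^{k+1/2})+\zeta^k\big).\label{full}
\end{align}
\textbf{EAG} takes $p^k=G(z^k)+\xi^k$. \textbf{Popov's scheme} does the same for $k=0$. For $k\ge1$ it reuses the last evaluation, $p^k=G(z^{k-1/2})+\zeta^{k-1}$, and we set $\xi^k=0$. The anchor moves by
\begin{equation}\label{anchor}
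\bar z^{k+1}=\bar z^k+\gamma_{k+1}\Big[\lambda\big(G(z^{k+1})+\chi^k\big)+(1-\lambda)\big(G(z^{k+1/2})+\zeta^k\big)\Big]
\end{equation}
for a fixed $\lambda\in[0,1]$. Here $\xi^k,\zeta^k,\chi^k$ are the oracle errors. The choice $\lambda=1$ gives the stochastic moving anchor EAG of \cite{ACS25} and Version 1 of their Popov's scheme. The choice $\lambda=0$ gives Version 2, and $\gamma_k\equiv0$ fixes the anchor.

\begin{condition}[Parameters]\label{cond:par}
The steps $\alpha_k$ are deterministic and nonincreasing, with limit $\alpha_\infty>0$. For EAG, $\alpha_0R<1$, and for Popov's scheme, $\alpha_0R<1/2$. The $\gamma_k$ are deterministic, bounded, of arbitrary signs, and satisfy $\sum_k|\gamma_k|/k<\infty$.
\end{condition}

This covers constant steps and the EAG-V steps used in \cite{YR21,ACS25}. In \cite{ACS25}, $|\gamma_{k+1}|$ is comparable to $(k+2)\delta_k$ for a summable sequence $\delta_k$, which is our summability requirement. Boundedness of $\gamma_k$ holds whenever $\delta_k$ is monotone, and we use it only for the lower bounds.

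\begin{condition}[Noise]\label{cond:noise}
The errors are square integrable. There is a filtration $(\F_k)$ such that $\xi^k,\zeta^{k-1},\chi^{k-1}$ are $\F_k$-measurable and $\E[\zeta^k\mid\F_k]=0$. Each of $\xi^k,\zeta^k,\chi^k$ has second moment at most
\[
\sigma_k^2+\tau_k^2\,\E\|G(z)\|^2,
\]
where $z$ is the point of the corresponding evaluation. The numbers $\sigma_k,\tau_k\ge0$ are deterministic, $\tau_k$ is nonincreasing, and $\tau_0\le\tau_*$.
\end{condition}

The threshold $\tau_*\in(0,1/2]$ depends only on $\alpha_0R$ and $\alpha_\infty R$ and is fixed in the proofs. The variance condition of \cite{ACS25} is the case $\sigma_k^2=O(1/k^4)$, $\tau_k=0$. An oracle with condition number at most $C_G$, averaged over $b_k$ independent samples, has $\sigma_k=0$ and $\tau_k^2=(C_G-1)/b_k$. A constant batch size therefore meets the threshold. Both conditions are assumed from now on.

\subsection{Basic Estimates}

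In this subsection and in Section \ref{sec:upper} we do not use \eqref{anchor}. The anchor $\bar z^k$ may be any square integrable $\F_k$-measurable vector, with $\bar z^0=z^0$. Fix $K\ge1$ and put
\[
J:=\lfloor K/2\rfloor,\qquad L_K:=\sum_{k=1}^{K-1}|\bar z^k-\bar z^{k-1}|,\qquad B:=D+L_K.
\]
Let $\rho=\alpha_0$. Let $\mu=0$ for EAG and $\mu=\rho$ for Popov's scheme, so that $\rho+\mu<1$. Define $T_k=(k+2)\alpha_k$ and
\[
g^k=G(z^{k+1/2}),\quad e^k=g^k-p^k,\quad v^k=\frac{\bar z^k-z^k}{T_k},\quad \nu_k^2=|\xi^k|^2+|\zeta^k|^2,
\]
with $e^{-1}=0$ and $\nu_{-1}=0$. The updates become
\begin{equation}\label{forced}
z^{k+1/2}=z^k-\alpha_k(p^k-v^k),\qquad z^{k+1}=z^k-\alpha_k(g^k+\zeta^k-v^k).
\end{equation}
The Lipschitz bound gives
\begin{equation}\label{lip}
|g^k-G(z^k)|\le\rho|p^k-v^k|,\qquad |G(z^{k+1})-g^k|\le\rho(|e^k|+\nu_k).
\end{equation}
For Popov's scheme, the second inequality at index $k-1$ controls $|G(z^k)-p^k|$. Hence both schemes satisfy
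\begin{equation}\label{err}
|e^k|\le|g^k-G(z^k)|+\mu|e^{k-1}|+\nu_k+2\nu_{k-1}.
\end{equation}
Whenever $\xi^k$ is present, $G(z^k)=g^k-e^k-\xi^k$. Since $\tau_k\le1/2$, Condition \ref{cond:noise} yields
\begin{equation}\label{noise}
\nu_k^2\le C\sigma_k^2+C\tau_k^2\big(|g^k|^2+|e^k|^2\big).
\end{equation}
Finally, $1/T_k$ is a product of two monotone sequences, so its size and total variation on $k\ge J$ are at most $C/K$. For $J\le l\le l'$ this gives
\begin{equation}\label{var}
|v^l|+\sum_{k=l+1}^{l'}|v^k-v^{k-1}|\le\frac CK\Big(\max_{l\le k\le l'}|\bar z^k-z^k|+\sum_{k=l+1}^{l'}\big(|\bar z^k-\bar z^{k-1}|+|z^k-z^{k-1}|\big)\Big).
\end{equation}

The first lemma is a form of the usual extragradient inequality; compare \cite{SS99,YR25}.

\begin{lemma}\label{lem:compare}
Let $x$ be square integrable and $\F_k$-measurable, and let $y=x-\alpha_kG(y)$. Then
\[
|z^{k+1}-y|^2+\alpha_k^2|p^k-G(y)|^2\le|z^k+\alpha_kv^k-x|^2+\alpha_k^2\big(|e^k|^2+\nu_k^2\big).
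\]
\end{lemma}

\begin{proof}
Put $u=z^k+\alpha_kv^k-x$, $a=p^k-G(y)$ and $b=g^k-G(y)$. Then $z^{k+1/2}-y=u-\alpha_ka$, so monotonicity gives $(u,b)\ge\alpha_k(a,b)$. As $\zeta^k$ is orthogonal to $\F_k$-measurable vectors,
\[
|z^{k+1}-y|^2=|u-\alpha_kb|^2+\alpha_k^2|\zeta^k|^2\le|u|^2+\alpha_k^2\big(|b-a|^2-|a|^2+|\zeta^k|^2\big).
\]
It remains to note that $b-a=e^k$.
\end{proof}

The second lemma is the standard Lyapunov argument for the anchored proximal point method \cite{Dia20,Kim21}, with the motion of the anchor accounted for.

\begin{lemma}\label{lem:implicit}
Let $y^0=z^0$ and $y^{k+1}=y^k+\frac1{k+2}(\bar z^k-y^k)-\alpha_kG(y^{k+1})$. Then $|\bar z^k-y^k|\le2B$ and $(k+2)|G(y^{k+1})|\le CB$ for all $k<K$.
\end{lemma}

\begin{proof}
We have $|\bar z^k-z^*|\le B$ for $k<K$. Nonexpansiveness and induction give $|y^k-z^*|\le B$ for $k\le K$, which proves the first claim. With $H^k=(k+1)G(y^k)$,
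\begin{align*}
(k+2)(y^{k+1}-y^k)&=\bar z^k-y^k-\alpha_kH^{k+1},\\
(k+1)(y^{k+1}-y^k)&=\bar z^k-y^{k+1}-\alpha_kH^{k+1}.
\end{align*}
Insert these in $(k+1)(k+2)(G(y^{k+1})-G(y^k),y^{k+1}-y^k)\ge0$ and apply Young's inequality to $(H^k,H^{k+1})$. The result is
\begin{equation}\label{phi}
\tfrac{\alpha_k}2|H^{k+1}|^2+(H^{k+1},y^{k+1}-\bar z^k)\le\Phi_k:=\tfrac{\alpha_k}2|H^k|^2+(H^k,y^k-\bar z^k).
\end{equation}
Thus $\Phi_{k+1}\le\Phi_k+|H^{k+1}|\,|\bar z^{k+1}-\bar z^k|$. If $H=\max_{k\le K}|H^k|$, then $\Phi_k\le D^2/2+HL_K$ for $k<K$. Returning to \eqref{phi}, we find $\alpha_\infty H^2\le D^2+6BH$, so $H\le CB$.
\end{proof}

\section{The Stochastic Bound for an Arbitrary Anchor}\label{sec:upper}

We first bound the residuals on average and then pass to the last one. Put
\[
M^2:=B^2+\frac1K\sum_{k<K}(k+1)^2\sigma_k^2\le B^2+S_K.
\]

\begin{lemma}[Averaged Bound]\label{lem:avg}
If $\tau_*$ is small enough, then
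\[
\sum_{k<K}(k+1)^2\big(|g^k|^2+|e^k|^2+\nu_k^2\big)\le CKM^2,\qquad\max_{J\le k<K}|\bar z^k-z^k|\le CM.
\]
\end{lemma}

\begin{proof}
Take $y^k$ from Lemma \ref{lem:implicit}, and put $\varepsilon_l^2=\sum_{k<l}T_k^2|e^k|^2$ and $\mathcal N^2=\sum_{k<K}T_k^2\nu_k^2$. Apply Lemma \ref{lem:compare} with $x=y^k+\frac1{k+2}(\bar z^k-y^k)$, for which $z^k+\alpha_kv^k-x=\frac{k+1}{k+2}(z^k-y^k)$. Multiplying by $(k+2)^2$ and summing gives, for $l\le K$,
\begin{equation}\label{merge}
(l+1)^2|z^l-y^l|^2+\sum_{k<l}T_k^2|p^k-G(y^{k+1})|^2\le\varepsilon_l^2+\mathcal N^2.
\end{equation}
In particular, for $k<K$,
\begin{equation}\label{dist}
T_k|v^k|=|\bar z^k-z^k|\le2B+\frac{\varepsilon_k+\mathcal N}{k+1}.
\end{equation}
By \eqref{lip} and \eqref{err},
\[
|e^k|\le\rho|p^k-G(y^{k+1})|+\rho|G(y^{k+1})|+\rho|v^k|+\mu|e^{k-1}|+\nu_k+2\nu_{k-1}.
\]
For $k\ge1$ we have $T_k\le\frac{k+2}{k+1}T_{k-1}$, so $T_k|e^{k-1}|\le T_{k-1}|e^{k-1}|+\varepsilon_k/(k+1)$. Multiply the bound on $|e^k|$ by $T_k$ and take the $\ell^2$ norm over $k<l$. Using \eqref{merge}, \eqref{dist} and Lemma \ref{lem:implicit}, we obtain
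\[
\varepsilon_l\le(\rho+\mu)\varepsilon_l+C(\sqrt KB+\mathcal N)+\Big(\sum_{k<l}\frac{\varepsilon_k^2}{(k+1)^2}\Big)^{1/2}.
\]
Since $\rho+\mu<1$, we may absorb the first term and square. The discrete Gronwall inequality then gives $\varepsilon_K^2\le C(KB^2+\mathcal N^2)$. Writing $g^k=e^k+(p^k-G(y^{k+1}))+G(y^{k+1})$ gives the same bound for $\sum_{k<K}T_k^2|g^k|^2$. Now \eqref{noise} implies
\[
\mathcal N^2\le CKM^2+C\tau_*^2\mathcal N^2.
\]
For small $\tau_*$ we conclude that $\mathcal N^2\le CKM^2$. This proves the first claim, and the second follows from \eqref{dist}.
\end{proof}

On the window $J\le k<K$ we regard $v^k$ as a slowly varying force in \eqref{forced}. Define
\[
\Delta_k=|v^k-v^{k-1}|,\qquad\Lambda=|v^J|+\sum_{k=J+1}^{K-1}\Delta_k,\qquad\theta_k=\Delta_k/\Lambda\quad(J<k<K),
\]
with $\theta_k=0$ if $\Lambda=0$. Then $\sum\theta_k\le1$ and $|v^k|\le\Lambda$ on the window. Also set
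\[
r_k=|g^k-v^k|^2+|e^k|^2+\Lambda^2,\qquad N_j=\sum_{k=j}^{K-1}\nu_k^2,\qquad U_j=r_j+N_j.
\]
The next lemma adapts the argument that the extragradient residual does not increase \cite{GLG22,COZ22}.

\begin{lemma}[Extrapolation Errors]\label{lem:errors}
For $J\le j\le K-2$, we have $\sum_{k=j}^{K-1}|e^k|^2\le CU_j$.
\end{lemma}

\begin{proof}
Put $a_k=|G(z^k)-v^k|$, $d_k=|g^k-G(z^k)|$ and $\tilde g^k=g^k+\zeta^k$. Monotonicity and \eqref{forced} give $(G(z^{k+1})-G(z^k),\tilde g^k-v^k)\le0$, which is equivalent to
\[
|G(z^{k+1})-v^k|^2+|G(z^k)-\tilde g^k|^2\le a_k^2+|G(z^{k+1})-\tilde g^k|^2.
\]
The second term is at least $d_k^2$ by orthogonality. The last is at most $(\rho|e^k|+2\nu_k)^2$ by \eqref{lip}. Let $A=\max_{j<k<K}a_k$. For $j<k<K-1$, the triangle inequality implies
\begin{equation}\label{shift}
a_{k+1}^2\le|G(z^{k+1})-v^k|^2+2A\Delta_{k+1}.
\end{equation}
Fix $l$ with $j<l<K$, and let $\mathsf d,\mathsf e$ be the $\ell^2$ norms of $d_k$ and $|e^k|$ over $j<k\le l$. Summing gives
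\[
|G(z^{l+1})-v^l|^2+\mathsf d^2\le a_{j+1}^2+2A\Lambda+\big(\rho\mathsf e+2\sqrt{N_j}\big)^2.
\]
By \eqref{lip}, $a_{j+1}\le|g^j-v^j|+|e^j|+\nu_j+\Lambda\le C\sqrt{U_j}$. By \eqref{err},
\begin{equation}\label{ed}
(1-\mu)\mathsf e\le\mathsf d+4\sqrt{U_j}.
\end{equation}
Since $\rho/(1-\mu)<1$, Young's inequality gives $(\rho\mathsf e+2\sqrt{N_j})^2\le(1-c)\mathsf d^2+CU_j$. Hence
\[
|G(z^{l+1})-v^l|^2+c\,\mathsf d^2\le CU_j+2A\Lambda.
\]
Together with \eqref{shift}, this gives $A^2\le CU_j+4A\Lambda$, so $A^2\le CU_j$. Take $l=K-1$ and use \eqref{ed}.
\end{proof}

We now average $r_k$ with weights that vanish linearly at the horizon:
\[
w_k=\alpha_k(K-k),\qquad W_j=\sum_{k=j}^{K-1}w_k,\qquad\bar r_j=\frac1{W_j}\sum_{k=j}^{K-1}w_kr_k.
\]
Note that $\frac{\alpha_\infty}2(K-j)^2\le W_j\le(K-j)^2$.

\begin{lemma}[Restart]\label{lem:restart}
Let $J\le j\le K-2$, $h=K-j$ and $\Sigma_j=\sum_{k=j}^{K-1}\sigma_k^2$. If $\tau_*$ is small enough, then
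\[
\bar r_j\le(1+\kappa_j)r_j+\frac{C\Sigma_j}h,\qquad\kappa_j:=C\Big(\frac1h+\tau_J^2+\frac1{h^2}\sum_{k=j+1}^{K-1}(K-k)^2\theta_k\Big).
\]
\end{lemma}

\begin{proof}
We start a new implicit trajectory at the half iterate and drive it by the same force:
\[
y^{j+1}=z^{j+1/2},\qquad y^{k+1}=y^k-\alpha_k\big(G(y^{k+1})-v^k\big)\quad(j<k<K).
\]
Put $\hat g^k=G(y^{k+1})$, $q^k=\hat g^k-v^k$ and $\delta^k=z^k-y^k$. Then $q^k$ is $\F_k$-measurable, $\hat g^j=g^j$, and $|\delta^{j+1}|\le|e^j|+\nu_j$.

\emph{Step 1: the trajectories stay close.} For $j<k<K$, Lemma \ref{lem:compare} with $x=y^k+\alpha_kv^k$ gives
\[
|\delta^{k+1}|^2+\alpha_k^2|p^k-\hat g^k|^2\le|\delta^k|^2+|e^k|^2+\nu_k^2.
\]
Summing, and using $g^k=p^k+e^k$ and Lemma \ref{lem:errors}, we obtain
\begin{equation}\label{close}
\max_{j<k\le K}|\delta^k|^2+\sum_{k=j}^{K-1}\big(|g^k-\hat g^k|^2+|e^k|^2\big)\le CU_j.
\end{equation}

\emph{Step 2: the implicit residual nearly decreases.} For $k>j$ we have $y^{k+1}-y^k=-\alpha_kq^k$, so $(\hat g^k-\hat g^{k-1},q^k)\le0$. Therefore
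\[
|q^k|^2+|\hat g^k-\hat g^{k-1}|^2\le|\hat g^{k-1}-v^k|^2\le\big(|q^{k-1}|+\Delta_k\big)^2.
\]
By induction, $|q^k|\le|q^{k-1}|+\Delta_k\le|q^j|+\Lambda\le2\sqrt{r_j}$. Since $\Delta_k\le\theta_k\sqrt{r_j}$, the right side of the display is at most $|q^{k-1}|^2+4\theta_kr_j$. Telescoping and then summing with the weights $w_k$ gives
\begin{equation}\label{decrease}
\sum_{k=j}^{K-1}w_k|q^k|^2\le W_j|q^j|^2-\sum_{k=j+1}^{K-1}W_k|\hat g^k-\hat g^{k-1}|^2+4r_j\sum_{k=j+1}^{K-1}W_k\theta_k.
\end{equation}

\emph{Step 3: the cross term.} For $k>j$ we have $\delta^k-\delta^{k+1}=\alpha_k(g^k+\zeta^k-\hat g^k)$ and $(q^k,\zeta^k)=0$. Summation by parts gives
\begin{align*}
\sum_{k=j}^{K-1}w_k(q^k,g^k-\hat g^k)&=\sum_{k=j+1}^{K-1}(K-k)(q^k,\delta^k-\delta^{k+1})\\
&=(h-1)(q^{j+1},\delta^{j+1})-\sum_{k=j+2}^K(q^{k-1},\delta^k)\\
&\qquad+\sum_{k=j+2}^{K-1}(K-k)(q^k-q^{k-1},\delta^k).
\end{align*}
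The first two terms total at most $ChU_j$, by \eqref{close} and $|q^k|\le2\sqrt{r_j}$. In the last sum use $|q^k-q^{k-1}|\le|\hat g^k-\hat g^{k-1}|+\Delta_k$. The terms with $\Delta_k$ contribute at most $Ch\Lambda\sqrt{U_j}\le ChU_j$. For the others,
\[
2(K-k)|\hat g^k-\hat g^{k-1}|\,|\delta^k|\le W_k|\hat g^k-\hat g^{k-1}|^2+\frac{(K-k)^2}{W_k}|\delta^k|^2,
\]
and $(K-k)^2/W_k\le2/\alpha_\infty$. We conclude that
\begin{equation}\label{cross}
2\sum_{k=j}^{K-1}w_k(q^k,g^k-\hat g^k)\le\sum_{k=j+1}^{K-1}W_k|\hat g^k-\hat g^{k-1}|^2+ChU_j.
\end{equation}

\emph{Step 4: conclusion.} Expand the square of $g^k-v^k=q^k+(g^k-\hat g^k)$. The sum on the right of \eqref{cross} cancels the negative sum in \eqref{decrease}. With \eqref{close} and $w_k\le h$, this leaves
\begin{equation}\label{almost}
W_j\bar r_j\le W_jr_j+4r_j\sum_{k=j+1}^{K-1}W_k\theta_k+Ch(r_j+N_j).
\end{equation}
It remains to bound $N_j$. Steps 1 and 2 also give $\sum_{k=j}^{K-1}r_k\le C(hr_j+N_j)$. By \eqref{noise} and $|v^k|\le\Lambda$, we have $\nu_k^2\le C\sigma_k^2+C\tau_J^2r_k$. Hence
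\[
N_j\le C\Sigma_j+C\tau_J^2(hr_j+N_j).
\]
For small $\tau_*$ this implies $N_j\le C\Sigma_j+C\tau_J^2hr_j$. Insert this in \eqref{almost} and divide by $W_j$.
\end{proof}

\begin{remark}
Bounding the cross term directly by the Cauchy--Schwarz inequality would lose a term of first order in the noise at every scale, and would lead to $\log^2K$. Step 3 pays for the cross term with the decrease of the implicit residual. The linear weights make this possible, since they keep $w_k^2/W_k$ bounded.
\end{remark}

\begin{theorem}[Last Iterate, Arbitrary Anchor]\label{thm:upper}
Consider either scheme \eqref{half}--\eqref{full} with any square integrable adapted anchor starting at $z^0$. There are $C_0,\tau_*>0$, depending only on $\alpha_0R$ and $\alpha_\infty R$, such that for all $K\ge1$,
\[
\E\|G(z^K)\|^2+\E\|G(z^{K-1/2})\|^2\le C_0P_K\,\frac{R^2(D+L_K)^2+S_K}{K^2},\qquad P_K:=K^{C_0\tau_{\lfloor K/2\rfloor}^2}.
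\]
\end{theorem}

\begin{proof}
Since $(1+\kappa_j)^{-1}\ge1-\kappa_j$, Lemma \ref{lem:restart} gives $\bar r_j-r_j\le\kappa_j\bar r_j+C\Sigma_j/(K-j)$. Therefore
\[
\bar r_{j+1}=\bar r_j+\frac{w_j}{W_{j+1}}(\bar r_j-r_j)\le\Big(1+\frac{C\kappa_j}{K-j}\Big)\bar r_j+\frac{C\Sigma_j}{(K-j)^2}
\]
for $J\le j\le K-2$. Exchanging the order of summation, we find
\begin{align*}
\sum_j\frac{\kappa_j}{K-j}&\le C+C\tau_J^2\log K+C\sum_k\theta_k(K-k)^2\sum_{h>K-k}h^{-3}\le C+C\tau_J^2\log K,\\
\sum_j\frac{\Sigma_j}{(K-j)^2}&\le2\sum_{k=J}^{K-1}\frac{\sigma_k^2}{K-k}\le\frac{8S_K}{K^2}.
\end{align*}
Thus $r_{K-1}=\bar r_{K-1}\le CK^{C\tau_J^2}(\bar r_J+S_K/K^2)$.

Next we bound $\bar r_J$. Lemma \ref{lem:avg} gives $|v^k|\le CM/K$ on the window, and
\[
\sum_{k=J}^{K-1}\big(|g^k|^2+|e^k|^2+\nu_k^2\big)\le CM^2/K.
\]
By \eqref{forced} and the Cauchy--Schwarz inequality, $\sum_{k=J}^{K-1}|z^{k+1}-z^k|\le CM$. So \eqref{var} gives $\Lambda\le CM/K$. Since $w_k/W_J\le C/K$, we get $\bar r_J\le CM^2/K^2$.

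Finally, \eqref{lip} and \eqref{noise} give $|G(z^K)|^2+|g^{K-1}|^2\le C(r_{K-1}+\sigma_{K-1}^2)$, and $K^2\sigma_{K-1}^2\le S_K$.
\end{proof}

We decrease $\tau_*$ once more so that $C_0\tau_*^2\le1$. Then $1\le P_K\le K$.

\section{EAG and Popov's Schemes with Moving Anchor}

From here on the anchor follows \eqref{anchor}. Write $S_K^*=\max_{k\le K}S_k$.

\begin{theorem}[Moving Anchor Convergence]\label{thm:moving}
For both schemes, every $\lambda\in[0,1]$ and every $K\ge1$,
\[
\E\|G(z^K)\|^2\le CP_K\exp\Big(C\sum_{k=1}^{K-1}\frac{R|\gamma_k|\sqrt{P_k}}k\Big)\frac{R^2D^2+S_K^*}{K^2}.
\]
\end{theorem}

\begin{proof}
Put $Y_k=D+L_k+\sqrt{S_K^*}$. For $1\le k<K$, the update \eqref{anchor} and Condition \ref{cond:noise} give
\[
Y_{k+1}-Y_k=|\bar z^k-\bar z^{k-1}|\le|\gamma_k|\Big(2\max\big\{|G(z^k)|,|g^{k-1}|\big\}+\sigma_{k-1}\Big).
\]
By Theorem \ref{thm:upper} at horizon $k$ and the bound $k\sigma_{k-1}\le\sqrt{S_k}$, the right side is at most $C|\gamma_k|\sqrt{P_k}\,Y_k/k$. Hence $Y_K\le Y_1\exp(C\sum_{k<K}|\gamma_k|\sqrt{P_k}/k)$. Since $L_1=0$, Theorem \ref{thm:upper} at horizon $K$ completes the proof.
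\end{proof}

Without noise we have $P_k=1$ and $S_k=0$. This settles the question left in \cite[Section 5]{ACS25}.

\begin{corollary}\label{cor:popov}
With exact evaluations, Versions 1 and 2 of the moving anchor Popov's scheme satisfy $\|G(z^K)\|^2\le CR^2D^2/K^2$, for any signs of the $\gamma_k$. The same holds for every convex combination of their anchor directions.
\end{corollary}

\section{Bilinear Examples and the Sharp Condition}

\subsection{Lower Bounds}

Identify $\mathbb{R}^2$ with $\mathbb{C}$. The game $f(x,y)=-\omega xy$ then has $G(z)=i\omega z$. We describe two runs on such games. The index $t$ ranges over $0,\frac12,1,\dots,K$, and
\[
I:=\{j\in\mathbb{Z}:(1-\eta)K\le j<K\}.
\]

\begin{lemma}\label{lem:blocks}
There are $\eta\in(0,1/2)$ and $K_0$, depending only on the parameter sequences, such that the following hold for both schemes, all $K\ge K_0$ and all $j\in I$.
\begin{enumerate}
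\item[(a)] Let $\omega=\eta/K$ and $z^0=1$, with no errors. Then $1/2\le|z^t|\le2$ for all $t$, and $|z^{j+1/2}-z^t|\ge c\omega$ for $t\le j$.
\item[(b)] Let $\omega=\eta/\sqrt{K-j}$ and $z^0=0$, and let $\zeta^j=1$ be the only nonzero error. Then $z^t=0$ for $t\le j+1/2$, and $\alpha_\infty/2\le|z^t|\le3$ for $t\ge j+1$. Moreover, $|z^{k+1/2}\pm z^k|\ge c\omega$ for $j<k<K$.
\end{enumerate}
\end{lemma}

\begin{proof}
The constants in this proof do not depend on $\eta$, which we take small. By Kronecker's lemma, $K^{-1}\sum_{k\le K}|\gamma_k|\to0$. Choose $K_0$ so that for $K\ge K_0$,
\[
\sum_{k\le K}|\gamma_k|\le\eta K,\qquad\sum_{k\le K}(\alpha_k-\alpha_\infty)\le\eta K,\qquad\eta^2\sqrt K\ge1.
\]
In each part, let $Z=\max_t|z^t|$.

(a) We have $|\bar z^k-1|\le\eta K\omega Z$. Each update is a convex combination of $z^k$ and $\bar z^k$ plus a term of size at most $\omega Z$. By induction, $|z^t-1|\le(\eta K+\lceil t\rceil)\omega Z\le2\eta Z$. So $z^t=1+O(\eta)$, which is the first claim. It follows that $p^k$ and $g^k$ both equal $i\omega(1+O(\eta))$, and hence
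\begin{equation}\label{near}
z^{k+1/2}=z^{k+1}+O(\eta\omega).
\end{equation}
Summing the identity $(k+2)(z^{k+1}-1)-(k+1)(z^k-1)=\bar z^k-1-T_kg^k$ gives
\begin{equation}\label{drift}
z^k=1-i\omega\big(\alpha_\infty k/2+O(\eta K)\big).
\end{equation}
Substituting in \eqref{full}, we get $z^{k+1}-z^k=-i\omega(\alpha_\infty/2+O(\eta))$ for $K/4\le k<K$. Taking imaginary parts shows that $|z^{j+1}-z^k|\ge\alpha_\infty\omega/4$ for $K/4\le k\le j$. For $k<K/4$ the same bound follows from \eqref{drift}. Now \eqref{near} gives the second claim.

(b) Nothing moves until $z^{j+1}=-\alpha_j$, so $Z\ge\alpha_\infty$. Also $\eta K\omega\ge\eta^2\sqrt K\ge1$. The path of the anchor up to time $K$ therefore has length at most $|\gamma_{j+1}|+\eta K\omega Z\le C\eta K\omega Z$. For $k>j$ this gives $|\bar z^k-z^k|\le C\eta K\omega Z$, and then $|z^{k+1}-z^k|\le C\omega Z$. Since $K-j\le\eta K$, inequality \eqref{var} yields
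\begin{equation}\label{smallv}
\max_{j<k\le K}|v^k|+\sum_{k=j+1}^{K-1}|v^{k+1}-v^k|\le C\eta\omega Z.
\end{equation}
We also have $|z^{k+1/2}-z^k|\le C\omega Z$ for $j<k<K$, with one exception. In Popov's scheme $p^{j+1}=1$, so $z^{j+3/2}=-\alpha_j-\alpha_{j+1}+O(\eta\omega Z)$.

Put $u^k=i\omega z^k-v^k$, so that $|u^k|\le C\omega Z$. For $j<k<K$, \eqref{forced} gives
\[
u^{k+1}=(1-i\alpha_k\omega)u^k+\alpha_k\omega^2(z^{k+1/2}-z^k)-(v^{k+1}-v^k).
\]
Since $1\le|1-i\alpha_k\omega|\le1+\omega^2$, the total variation of $|u^k|$ over $j<k\le K$ is at most
\[
C(K-j)\omega^3Z+2\omega^2Z+C\eta\omega Z\le C\eta\omega Z.
\]
Dividing by $\omega$ and using \eqref{smallv}, we find $\big||z^k|-\alpha_j\big|\le C\eta Z$. Thus
\[
\alpha_\infty-C\eta Z\le|z^t|\le2+C\eta Z\qquad(t\ge j+1).
\]
For small $\eta$ this gives $Z\le3$ and $|z^t|\ge\alpha_\infty/2$.

It follows that $|p^k|\ge\alpha_\infty\omega/2$ for $j<k<K$. By \eqref{smallv}, $|z^{k+1/2}-z^k|=\alpha_k|p^k-v^k|\ge c\omega$. The description of the half iterates above also gives $|z^{k+1/2}+z^k|\ge\alpha_\infty-C\eta\ge c\omega$.
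\end{proof}

As in \cite[Example 2]{TCS26}, we now give each error its own rotation. With relative noise there is an additional feedback: every error raises the residual, which allows the later errors to be larger.

\begin{theorem}[Lower Bound]\label{thm:lower}
For both schemes, every $K\ge K_0$, and all noise levels allowed by Condition \ref{cond:noise}, there are an $R$-smooth bilinear game with $\|z^0-z^*\|=D$ and errors satisfying that condition such that, with probability one,
\begin{equation}\label{lower}
\|G(z^K)\|^2\ge c\Big(\frac{R^2D^2}{K^{2-a}}+\sum_{j\in I}\frac{\sigma_j^2}{(K-j)^{1-a}}\Big),\qquad a:=c\tau_K^2.
\end{equation}
If $\sigma_k\equiv\sigma$ and $\tau_k\equiv\tau$, the errors can be produced by sampling independently and uniformly from a fixed sum $G=\frac12(G_++G_-)$ with variance at most $\sigma^2+\tau^2\|G(z)\|^2$ at every point $z$. If also $\sigma=0$, then $G_\pm$ can be taken $CR$-Lipschitz.
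\end{theorem}

\begin{proof}
Take one complex coordinate with frequency $\eta/K$ and initial value $D$. For each $j\in I$, add a coordinate with frequency $\eta/\sqrt{K-j}$, initial value $0$ and unit vector $\mathbf e_j$. With independent uniform signs $\epsilon_j$, set
\[
\zeta^j=\epsilon_js_j\mathbf e_j,\qquad s_j=\big(\sigma_j^2+\tau_j^2\|G(z^{j+1/2})\|^2\big)^{1/2}\qquad(j\in I).
\]
All other errors are zero. By linearity, the first coordinate is $D$ times the run in Lemma \ref{lem:blocks}(a), and coordinate $j$ is $\epsilon_js_j$ times the run in part (b). By induction, $s_j$ does not depend on the signs. Put
\[
X_l=\frac{D^2}{K^2}+\sum_{j\in I,\ j<l}\frac{s_j^2}{K-j}.
\]
The lemma gives
\begin{equation}\label{comparable}
cX_l\le\|G(z^t)\|^2\le CX_l\qquad\text{when }\lfloor t\rfloor=l.
\end{equation}
Hence, with $a=c\tau_K^2\le1$,
\[
X_{l+1}\ge\Big(1+\frac a{K-l}\Big)X_l+\frac{\sigma_l^2}{K-l}\qquad(l\in I).
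\]
Since $1+a/h\ge(1+1/h)^a$, iteration yields
\[
X_K\ge(\eta K)^a\frac{D^2}{K^2}+\sum_{j\in I}(K-j)^{a-1}\sigma_j^2,
\]
which proves \eqref{lower}.

Now suppose that the noise levels are constant. Let $Q$ be the finite set of values taken by the points $z^t$ under all choices of signs. Define $\Xi=s_j\mathbf e_j$ at the values of $z^{j+1/2}$ for $j\in I$, and $\Xi=0$ at the values of the other $z^t$. To see that this is consistent, let $x$ be a value of $z^{j+1/2}$ with $j\in I$, and let $x'$ be a value of $z^t$ with $t\ne j+1/2$. If $t\ge j+1$, coordinate $j$ gives $\|x-x'\|\ge cs_j$. If $t\le j$, the first coordinate gives $\|x-x'\|\ge cD/K$. So $x\ne x'$ whenever $s_j\ne0$, and $\Xi$ is well defined.

When $\sigma=0$, the bound $\|x-x'\|\ge cs_j$ holds for $t\le j$ as well. By \eqref{comparable}, $s_j^2$ is comparable to $\tau^2X_j$, and there are three cases.
\begin{itemize}
\item If $t=j$, the last claims in parts (a) and (b) of the lemma give $\|x-x'\|^2\ge cX_j\ge cs_j^2$.
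\item If $t<j$ and $j-1\in I$, coordinate $j-1$ gives $\|x-x'\|\ge cs_{j-1}$. Moreover, $s_j^2\le C\tau^2(X_{j-1}+s_{j-1}^2)\le Cs_{j-1}^2$.
\item If $t<j$ and $j-1\notin I$, then $s_j\le CD/K$, and the first coordinate suffices.
\end{itemize}
Thus $\Xi$ is $C$-Lipschitz on $Q$ when $\sigma=0$. In any case it is Lipschitz, since $Q$ is finite.

By Kirszbraun's theorem, $\Xi$ extends to the whole space with the same Lipschitz constant. Project $\Xi(z)$ onto the ball about $0$ of radius $(\sigma^2+\tau^2\|G(z)\|^2)^{1/2}$. This changes nothing on $Q$ and increases the Lipschitz constant by at most $\tau$. Sampling from $G_\pm=G\pm\Xi$ reproduces the run above.
\end{proof}

\subsection{The Sharp Condition}

Fix either scheme, its parameters, the numbers $R$ and $D$, and the noise levels. Let $\mathcal W_K$ be the supremum of $\E\|G(z^K)\|^2$ over all dimensions, all monotone $R$-Lipschitz operators with a zero within distance $D$ of $z^0$, and all errors satisfying Condition \ref{cond:noise}.

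\begin{theorem}[Sharp Variance Condition]\label{thm:iff}
We have $\mathcal W_K=O(1/K^2)$ if and only if
\[
\sup_K\sum_{k<K}\frac{(k+1)^2\sigma_k^2}{K-k}<\infty\qquad\text{and}\qquad\tau_k^2=O\Big(\frac1{\log k}\Big).
\]
If $\sigma_k$ is nonincreasing, the first condition is equivalent to $\sigma_k^2=O(1/(k^2\log k))$.
\end{theorem}

\begin{proof}
Under the two conditions, $S_K^*$ and $P_K$ are bounded, so Theorem \ref{thm:moving} gives the rate.

Conversely, suppose that $K^2\mathcal W_K$ is bounded. By \eqref{lower}, $K^{c\tau_K^2}$ is bounded, which is the second condition. Also, for some $A$ and all large $K$,
\[
\sum_{j\in I}\frac{(j+1)^2\sigma_j^2}{K-j}\le A.
\]
Let $V_K$ denote the sum \eqref{oldsum}. Then $V_K\le V_{\lceil(1-\eta)K\rceil}+AK$, and $\lceil(1-\eta)K\rceil\le(1-\eta/2)K$ for large $K$. Iterating gives $V_K=O(K)$. Therefore $S_K\le A+V_K/(\eta K)$ is bounded.

If $\sigma_k$ is nonincreasing, the terms with $k\ge J$ give $S_K\ge cK^2\sigma_K^2\log K$. In the other direction, suppose $(k+1)^2\sigma_k^2=O(1/\log(k+2))$. Then the terms of $S_K$ with $k<J$ and those with $k\ge J$ each sum to $O(1)$.
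\end{proof}

\begin{corollary}[Constant Noise]\label{cor:const}
Let $\sigma_k\equiv\sigma$ and $\tau_k\equiv\tau$. If $\tau>0$, assume also that $\gamma_k=O(1/k)$. Then, for all large $K$,
\[
cK^{c\tau^2}\Big(\frac{R^2D^2}{K^2}+\sigma^2\log K\Big)\le\mathcal W_K\le CK^{C\tau^2}\Big(\frac{R^2D^2}{K^2}+\sigma^2\log K\Big).
\]
\end{corollary}

\begin{proof}
We have $S_K^*\le\sigma^2K^2(1+\log K)$. The exponential in Theorem \ref{thm:moving} is bounded, because $P_k=1$ if $\tau=0$ and $P_k\le k$ in general. This proves the upper bound. The lower bound follows from \eqref{lower} and
\[
\sum_{1\le h\le\eta K}h^{a-1}\ge K^{a/2}\sum_{\sqrt K\le h\le\eta K}\frac1h\ge cK^{a/2}\log K.\qedhere
\]
\end{proof}

\subsection{Discussion}

For an oracle with bounded condition number, Theorem \ref{thm:iff} shows that batches of size $b_k\ge(C_G-1)\max\{\tau_*^{-2},\log(k+1)\}$ give the accelerated rate at every iterate. No separate assumption on the decay of the variance is needed. For an oracle with variance $\sigma^2$, Corollary \ref{cor:const} gives $\E\|G(z^K)\|^2\le\epsilon^2$ with $K=O(RD/\epsilon)$ steps and batches of size $O(1+\sigma^2\epsilon^{-2}\log K)$.

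Both losses belong to the last iterate. For a fixed anchor and constant noise levels, Lemma \ref{lem:avg} shows that a half iterate chosen uniformly from $J\le k<K$ has expected squared residual $O(R^2D^2/K^2+\sigma^2)$.

Linear accumulation does occur at the extreme step size, so the hypothesis $\alpha_0R<1$ cannot be relaxed to $\alpha_0R\le1$ for EAG. Take $G(z)=iz$, $\alpha_k=1$, a fixed anchor $z^0=0$, $\xi^k=0$, and independent symmetric errors $\zeta^k=\pm\sigma$. Then
\[
z^{k+1}=-\frac{1+i(k+1)}{k+2}\,z^k-\zeta^k,
\]
so $(k+2)^2|z^{k+1}|^2\ge(k+1)^2|z^k|^2+(k+2)^2\sigma^2$. Summing gives $\E\|G(z^K)\|^2\ge\sigma^2K/3$. The divergence of the stochastic Halpern iteration reported in \cite[Experiment 1]{YL26a} was also observed at the extreme step size of that method.

\section{Conclusion}

We determined the variance condition under which the anchored extragradient and Popov's schemes keep their accelerated rate. It is the same for both schemes, for fixed and moving anchors, and for either sign of the anchor step. The proof also supplies the missing convergence theory for the moving anchor Popov's schemes.

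The lower bounds use games whose dimension grows with the horizon, and we do not know whether the logarithm is necessary in a fixed dimension. We have not determined the constant in the exponent $\Theta(\tau^2)$, the largest admissible $\tau_*$, or the largest admissible step for Popov's scheme. Constrained and negatively comonotone problems also remain to be treated.

\end{document}
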